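\documentclass{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Ln}{\mathcal L^n}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{problem}{\bf Problem}
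\newtheorem{assumption}{\bf Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Coupled nonsmooth systems without strong pseudomonotonicity]{Coupled Nonsmooth Dynamical Systems without Strong Pseudomonotonicity: Almost-Everywhere Well-Posedness, Stability and Sharp Coupling Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{34A60, 34A12, 47H05, 49J40, 49K15}

\begin{abstract}
We study a differential equation in $\R^n$ coupled with separable variational inequalities over moving compact convex sets. The frozen operators are only pseudomonotone, so the algebraic response may be multivalued and solutions may branch. Under a sign condition on the coupling matrix, which covers systems of index two or higher and Hamiltonian couplings, we prove Hadamard well-posedness at almost every initial datum. At such a datum the solution exists and is unique, and every approximate solution with residual $\delta$ lies within $O(\delta)$ of it, in both the state and the algebraic variable. Hence the flow is differentiable almost everywhere, and regularization and time stepping converge with order one. For constant couplings of full rank the condition is sharp: outside it and the classical symmetric index-one case, uniqueness can fail on a ball of initial data. As applications, a semiconvex Hamiltonian has exactly one trajectory from almost every point, and almost every initial state and covector determine exactly one Pontryagin extremal.
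\end{abstract}

\keywords{Differential variational inequality; Pseudomonotonicity; Higher index; Almost-everywhere uniqueness; Stability; Hamiltonian inclusion}

\maketitle

\section{Introduction}\label{sec:intro}

In a differential variational inequality, a differential equation is driven by a variable that solves a state-dependent variational inequality at each instant. Models of this kind describe contact, saturation, relay control, and optimality conditions \cite{PS08,BT20}. The standard separable form is
\begin{equation}\label{eq:intro}
 \dot x=f(t,x,u),\qquad 0\in\Phi(t,u)-G(t,x)+N_{K(t)}(u).
\end{equation}
The basic question is whether the initial state determines the motion, and whether it does so stably.

Zeng, Chen and Phat \cite{ZCP} gave a positive answer, in Hilbert space and without separability, when the frozen operator is strongly pseudomonotone with modulus $\gamma>0$; see also \cite{PS09}. The algebraic variable is then a Lipschitz function of the state, and their stability constant grows like $e^{cT/\gamma}$. Ideal relays, rigid-plastic contact laws, and bang-bang controls all have $\gamma=0$. In that case the behavior of \eqref{eq:intro} depends on the \emph{coupling matrix} $W=D_xG\,D_uf$. Uniqueness theorems are available when $W$ is symmetric and negative definite, which is the index-one case \cite{Stewart08}, and under related passivity conditions \cite{BT20}. When $W=0$, that is, for index two or higher, uniqueness already fails for a triple integrator with a relay \cite{PHN}. It also fails for piecewise smooth Hamiltonians \cite{ZLH}.

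One may still hope for well-posedness at almost every initial datum. Almost-everywhere uniqueness is known for expanding inclusions $\dot x\in V(x)$ with $V$ monotone, and for their one-sided Lipschitz variants \cite{Cellina,CT,LS}. Those systems have a Lipschitz backward flow, which in general does not exist when $W$ is zero or skew-symmetric. For Sobolev and $BV$ fields with bounded divergence there is a unique regular Lagrangian flow \cite{DL,Bouchut,Ambrosio}, and it is differentiable in measure \cite{BDN}. This flow selects one trajectory from almost every point but does not exclude others. Indeed, Bru\`e, Colombo and De Lellis \cite{BCD} constructed divergence-free Sobolev fields with nonuniqueness on a set of positive measure. The positive results of \cite{CC,BCD} require a gradient in $L^p$ with $p>n$, or in $L^{n,1}$, and so exclude discontinuous laws.

Two obstacles must therefore be overcome.
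\begin{enumerate}[(i)]
\item \textit{Arbitrary competitors.} A second solution may stay in any null set, including the set where the law is multivalued. The estimates must hold at all points, although the derivative of the field is only a measure.
\item \textit{Singular shear.} The singular part of this measure is not small, and no one-sided Lipschitz bound is available in either direction of time.
\end{enumerate}

This paper overcomes both and obtains the following results.
\begin{itemize}
\item Let the frozen operators be pseudomonotone. Suppose that $W$ is symmetric positive semidefinite, for instance $W=0$, or that $W+W^\top$ is positive semidefinite and $\Phi$ is a gradient. Then almost every initial datum has exactly one solution (Theorem~\ref{thm:unique}). No polyhedrality, piecewise smoothness, or transversality is assumed.
\item At almost every initial datum, the solution pair is Lipschitz stable in $C\times L^1$ under arbitrary perturbations of the datum, the state equation, and the frozen operator (Theorem~\ref{thm:stable}). This yields differentiability of the flow and first-order convergence of regularization and of Euler's method.
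\item For constant couplings of full rank, we determine exactly which matrices $W$ guarantee almost-everywhere uniqueness (Theorem~\ref{thm:sharp}).
\item Hamiltonian inclusions with semiconvex Hamiltonian, including those of the Pontryagin maximum principle, are well posed almost everywhere, and the flow has a symplectic derivative (Corollaries~\ref{cor:ham} and~\ref{cor:pmp}).
\end{itemize}
To our knowledge, almost-everywhere uniqueness was not known for general monotone laws when $W=0$, nor for general convex Hamiltonians. In contrast with \cite{ZCP}, we work in finite dimensions, with bounded sets $K(t)$ and surjective $D_xG$.

Three ideas in the proof have precedents. Anisotropic scaling combined with Alberti's rank-one theorem \cite{Alberti} comes from \cite{Bouchut,Ambrosio}. Covering by tubes along a flow appears in \cite{Yang}. Passing from backward to forward uniqueness by a Sard-type argument is modeled on the expanding case \cite{Cellina,LS}. The main new step is a pointwise one-sided estimate whose error is a measure of arbitrarily small mass. It allows a covering argument over all trajectories before any uniqueness is known.

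Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:model} formulates and transforms the system. Sections~\ref{sec:unique} and~\ref{sec:stable} prove uniqueness and stability. Section~\ref{sec:sharp} treats sharpness, Section~\ref{sec:examples} gives applications, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\B_r(x)$ for a closed ball, $\B_r:=\B_r(0)$, and $\Ln$ for Lebesgue outer measure. The total mass of a measure $\sigma$ is $\norm\sigma$.

\subsection{Convex Analysis}
For a closed convex set $K$, let $\Sol(K,F)$ be the set of $u\in K$ with $\inner{F(u)}{v-u}\ge0$ for all $v\in K$. The operator $F$ is \emph{pseudomonotone} on $K$ if $\inner{F(u)}{v-u}\ge0$ implies $\inner{F(v)}{v-u}\ge0$ for $u,v\in K$. A set-valued map $V$ is \emph{monotone} if $\inner{\Delta}{x-x'}\ge0$ whenever $\Delta\in V(x)-V(x')$.

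\begin{lemma}[\bf monotone maps {\cite[Sections 2 and 5]{AA}}]\label{lem:AA}
Let $\Omega\subset\R^n$ be open, and let $V:\Omega\rightrightarrows\R^n$ be monotone and bounded, with nonempty values. Then $V$ is single-valued almost everywhere and belongs to $BV_{\rm loc}(\Omega;\R^n)$. The measure $\inner{DV\,y}{y}$ is nonnegative for every $y\in\R^n$. For compact $Q\subset\Omega$, $|DV|(Q)$ is bounded in terms of $Q$, $\Omega$, and $\sup|V|$.
\end{lemma}

For monotone maps, the variation controls the oscillation at every point.

\begin{lemma}[\bf pointwise oscillation]\label{lem:osc}
Let $V$ be as in Lemma~\ref{lem:AA}, let $x',x''\in\B_r(x)$, and let $\Delta\in V(x')-V(x'')$. For every unit vector $a$ and every $\theta\in(0,1]$,
\begin{align}
 |\Delta|&\le C_nr^{1-n}|DV|(\B_{2r}(x)),\label{eq:osc1}\\
 |\inner\Delta a|&\le C_nr^{1-n}\bigl(\theta|DV|+\theta^{-n}|D\inner Va|\bigr)(\B_{4r}(x)),\label{eq:osc2}
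\end{align}
provided that the ball on the right lies in $\Omega$.
\end{lemma}
\begin{proof}
We may assume that $x=0$, $r=1$, and $V$ has mean zero on $\B_2$. Let $v\in V(x')$. For $\zeta\in\B_1$ put $y_\zeta:=x'+(a+\theta\zeta)/2\in\B_2$. Monotonicity gives $\inner{V(y_\zeta)-v}{a+\theta\zeta}\ge0$. Averaging over $\zeta$, we obtain
\[
 \inner va\le\frac1{\Ln(\B_1)}\int_{\B_1}\bigl(|\inner{V(y_\zeta)}a|+\theta|V(y_\zeta)|\bigr)\ud\zeta .
\]
For $\theta=1$, since $a$ is arbitrary, Poincar\'e's inequality gives $|v|\le C\int_{\B_2}|V|\le C|DV|(\B_2)$. This proves \eqref{eq:osc1}. For general $\theta$, the first term is at most $C\theta^{-n}|D\inner Va|(\B_2)$, again by Poincar\'e's inequality. The second is at most $\theta\sup_{\B_2}|V|\le C\theta|DV|(\B_4)$, by \eqref{eq:osc1} with $r=2$. Using both $a$ and $-a$ proves \eqref{eq:osc2}.
\end{proof}

\subsection{Real Analysis and Differential Inclusions}
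We use Vitali's $5r$-covering lemma, Lipschitz extension, Rademacher's theorem, and the area formula \cite{Federer}. If $y$ is a Lebesgue density point of the closure of a set $Y$, then $\dist(y',Y)=o(|y'-y|)$ as $y'\to y$. We also use the Arsenin--Kunugui theorem \cite[Theorem 18.18]{Kechris}: a Borel set with $\sigma$-compact sections has a Borel projection and a Borel selection.

\begin{lemma}[\bf rank-one theorem \cite{Alberti}]\label{lem:alberti}
If $V\in BV_{\rm loc}(\Omega;\R^k)$, then the density of $DV$ with respect to $|DV|$ has rank one almost everywhere with respect to the singular part of $|DV|$.
\end{lemma}

\begin{lemma}[\bf convex inclusions \cite{Davy}]\label{lem:davy}
Let $\cF:[0,T]\times\R^n\rightrightarrows\R^n$ be bounded and convex-valued, with a Borel selection. Suppose that each $\cF(t,\cdot)$ has closed graph. Then an absolutely continuous solution of $\dot x\in\cF(t,x)$ on $[0,T]$ passes through every point $(t_0,x_0)$. Uniform limits of solutions are solutions, and the set reached at a given time from a given point is connected.
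\end{lemma}

\section{System Modeling and Equivalent Transformation}\label{sec:model}

We allow $N$ algebraic laws, with no independence condition between them. Let $u=(u_1,\dots,u_N)\in\R^m$, let $U_i\subset\R^{m_i}$ be compact and convex, and put $U:=\prod_iU_i$.

\begin{assumption}[\bf standing assumption]\label{ass:standing}\leavevmode
\begin{enumerate}[\bf(i)]
\item The map $f:[0,T]\times\R^n\times\R^m\to\R^n$ is Borel and is $C^1$ in $(x,u)$, with derivative bounded on bounded sets. Moreover, $|f(t,x,u)|\le c_f(1+|x|)$ for $u\in U$.
\item Each $G_i:[0,T]\times\R^n\to\R^{m_i}$ is Borel and is $C^1$ in $x$. On every bounded set, uniformly in $t$, the derivative $D_xG_i$ is bounded, is Lipschitz in $x$, and satisfies $|D_xG_i^\top v|\ge\alpha|v|$ for some $\alpha>0$ and all $v$.
\item Each $S_i:[0,T]\times\R^{m_i}\rightrightarrows U_i$ has nonempty values and Borel graph. For every $t$, the map $S_i(t,\cdot)$ has closed graph and is monotone on the open set $G_i(t,\R^n)$.
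\end{enumerate}
\end{assumption}

We call $S_i$ \emph{potential} if, for every $t$, there is a convex function $\psi:\R^{m_i}\to\R$ with $S_i(t,\cdot)\subset\partial\psi$ on $G_i(t,\R^n)$. The state-to-control maps are $\cU_i(t,x):=S_i(t,G_i(t,x))$.

\begin{problem}\label{prob}
Given $x_0\in\R^n$, find $(x,u)\in C([0,T];\R^n)\times L^1(0,T;\R^m)$ such that
\[
 x(t)=x_0+\int_0^tf(s,x(s),u(s))\ud s\quad\text{for all }t,\qquad
 u_i(t)\in\cU_i(t,x(t))\quad\text{for a.e. }t\text{ and all }i.
\]
\end{problem}

The next result puts \eqref{eq:intro} in this form. Its monotonicity argument is that of the sensitivity lemma in \cite[Section 2]{ZCP}, with $\gamma=0$.

\begin{proposition}[\bf pseudomonotone laws]\label{prop:VI}
Let $K_i:[0,T]\rightrightarrows U_i$ be Borel measurable with nonempty closed convex values. Let $\Phi_i:[0,T]\times\R^{m_i}\to\R^{m_i}$ be Borel and continuous in its second argument. Suppose that $F^i_{t,x}:=\Phi_i(t,\cdot)-G_i(t,x)$ is pseudomonotone on $K_i(t)$ for all $(t,x)$. Then
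\[
 S_i(t,w):=\Sol\bigl(K_i(t),\Phi_i(t,\cdot)-w\bigr)
\]
satisfies Assumption~\ref{ass:standing}{\bf(iii)}. It is potential if each $\Phi_i(t,\cdot)$ is a gradient.
\end{proposition}
\begin{proof}
We omit $i$ and $t$. The values are nonempty by the Hartman--Stampacchia theorem, and the graph is closed in $w$ by continuity. Testing with countably many Borel selections that are dense in $K$ shows that the full graph is Borel.

Let $w,w'\in G(\R^n)$, $u\in S(w)$, and $u'\in S(w')$. Pseudomonotonicity gives $\inner{\Phi(u')-w}{u'-u}\ge0$. Adding $\inner{\Phi(u')-w'}{u-u'}\ge0$ yields $\inner{w'-w}{u'-u}\ge0$.

If $\Phi=\nabla\varphi$, pseudomonotonicity shows that $\varphi-\inner w\cdot$ is nondecreasing along each segment of $K$ that starts at $u$. Hence $u\in\partial\psi(w)$, where $\psi(w):=\max_{v\in K}(\inner wv-\varphi(v))$.
\end{proof}

\begin{assumption}[\bf coupling condition]\label{ass:coupling}
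For each $i$, the matrix $W_i:=D_xG_i\,D_{u_i}f$ satisfies one of the following conditions on all of $[0,T]\times\R^n\times U$:
\begin{enumerate}[\bf(a)]
\item $W_i$ is symmetric and positive semidefinite;
\item $W_i+W_i^\top$ is positive semidefinite, and $S_i$ is potential.
\end{enumerate}
\end{assumption}

\begin{remark}[\bf discussion of the assumptions]
The law $u\in h(t,x,u)-N_{K(t)}(Pu)$ of \cite{ZCP} becomes a variational inequality in the variable $Pu$, and their term $Ax$ can be included in $f$. A positive weight $a(t,x,u)$ in front of $F^i_{t,x}$ does not change the solutions, so weighted nonmonotone operators are covered. Condition {\bf(a)} holds whenever $u_i$ does not appear in the first time derivative of $G_i(t,x(t))$. Surjectivity of $D_xG_i$ cannot simply be dropped, since $G_i=\Phi_i=0$ leaves $u_i$ arbitrary in $K_i(t)$.
\end{remark}

Both assumptions are in force until the end of Section~\ref{sec:stable}. For $\delta\ge0$, define the relaxed field
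\[
 \cF_\delta(t,x):=\co\bigl\{f(t,x_0',u'):\ u_i'\in\cU_i(t,x_i')\ (1\le i\le N),\quad x_0',\dots,x_N'\in\B_\delta(x)\bigr\}.
\]

\begin{definition}[\bf approximate solutions]\label{def:approx}
A \emph{$\delta$-trajectory} is an absolutely continuous curve with $\dot\xi\in\cF_\delta(t,\xi)$ almost everywhere. A \emph{trajectory} is a $0$-trajectory. A pair $(\xi,v)\in C\times L^1$ is a \emph{$\delta$-solution} for $x_0$ if
\[
 \Bigl|\xi(t)-x_0-\int_0^tf(s,\xi(s),v(s))\ud s\Bigr|\le\delta\quad\text{for all }t,\qquad
 v_i(t)\in S_i\bigl(t,\B_\delta(G_i(t,\xi(t)))\bigr)\quad\text{for a.e. }t.
\]
\end{definition}

It suffices to prove our theorems for $x_0$ in a fixed ball. By Gronwall's inequality, the corresponding trajectories and $\delta$-solutions with $\delta\le1$ remain in a larger ball. Multiply $f$ by a smooth cutoff $\chi(x)\in[0,1]$ that equals one there. This preserves these curves and both assumptions. We may therefore assume that these curves lie in $\B_R$ and that, for $u\in U$,
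\[
 f(t,x,u)=0\quad\text{if }|x|\ge R,\qquad |f(t,x,u)|\le\beta .
\]
Then $\B_R$ is invariant under trajectories. Let $\Omega$ be the open ball of radius $R+2$ about the origin. Constants denoted by $C$ depend only on the localized data.

The nonlinear maps $G_i$ can be removed by pulling the laws back to the state space.

\begin{proposition}[\bf monotone structure]\label{prop:structure}
There are $\lambda_0\ge0$ and $L\ge1$ such that the maps
\[
 V^i_t(x):=D_xG_i(t,x)^\top\cU_i(t,x)+\lambda_0x
\]
are monotone on $\Omega$ and have the following property. Let $x,x'\in\Omega$, $z:=x-x'$, $u_i\in\cU_i(t,x)$, and $u_i'\in\cU_i(t,x')$. Let $\Delta$ be the corresponding element of $V_t^i(x)-V^i_t(x')$, and let $d=\bar B(u_i-u_i')$ with $\bar B\in\co D_{u_i}f(t,x,U)$. Then
\begin{equation}\label{eq:structure}
 |u_i-u_i'|+|d|\le L(|\Delta|+|z|),\qquad \inner d\Delta\ge-L|z|(|\Delta|+|z|).
\end{equation}
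Moreover,
\begin{equation}\label{eq:open}
 \B_\delta(G_i(t,x))\subset G_i(t,\B_{L\delta}(x))\qquad\text{for }x\in\B_R\text{ and }\delta\le1/L .
\end{equation}
\end{proposition}
\begin{proof}
We omit $i$ and $t$. Both $DG(x)z$ and $DG(x')z$ equal $G(x)-G(x')+O(|z|^2)$. Since $U$ is bounded,
\[
 \inner{DG(x)^\top u-DG(x')^\top u'}{z}\ge\inner{u-u'}{G(x)-G(x')}-C|z|^2\ge-C|z|^2 .
\]
This gives monotonicity for large $\lambda_0$. Next, $\Delta=DG(x)^\top(u-u')+O(|z|)$. The first inequality in \eqref{eq:structure} follows from uniform surjectivity. The second follows because $\inner{DG(x)\bar B(u-u')}{u-u'}\ge0$ by Assumption~\ref{ass:coupling}.

For \eqref{eq:open}, let $w\in\B_\delta(G(x))$. Solve $\dot y=DG(y)^+(w-G(x))$, $y(0)=x$, where $DG^+$ is the Moore--Penrose right inverse. Then $G(y(1))=w$ and $|y(1)-x|\le\delta/\alpha$.
\end{proof}

\begin{proposition}[\bf properties of trajectories]\label{prop:traj}\leavevmode
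\begin{enumerate}[\bf(i)]
\item A trajectory on $[0,T]$ passes through every $(t_0,x_0)$, and reachable sets are connected.
\item If $\delta_k\to0$, every bounded sequence of $\delta_k$-trajectories has a subsequence converging uniformly to a trajectory.
\item There is $c\ge0$ with the following property. Let $t\in[0,T]$ and $Z\subset\R^n$. Let $Z'$ be the set of initial points whose trajectory on $[0,t]$ is unique and ends in $Z$. Then $\Ln(Z')\le e^{cT}\Ln(Z)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose Borel selections $\hat u_i$ of $S_i$, and put $b(t,x):=f\bigl(t,x,(\hat u_i(t,G_i(t,x)))_i\bigr)$. Each $\cF_\delta$ satisfies the hypotheses of Lemma~\ref{lem:davy}, and $\bigcap_{\delta>0}\cF_\delta=\cF_0$ by compactness. With the Arzel\`a--Ascoli theorem, this proves {\bf(i)} and {\bf(ii)}.

For {\bf(iii)}, we first bound $\dv_xb$ at a fixed time. Mollify $\hat u_i$ in $w$, and let $b^\varepsilon$ be the field obtained from the mollified maps $\hat u_i^\varepsilon$. These maps take values in $U_i$. On a compact subset of $G_i(t,\R^n)$ and for small $\varepsilon$, the matrix $D\hat u_i^\varepsilon$ has positive semidefinite symmetric part. It is symmetric in case {\bf(b)}. In both cases $\tr(W_iD\hat u_i^\varepsilon)\ge0$, and so
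\[
 \dv_xb^\varepsilon=\tr D_xf+\sum_i\tr(W_iD\hat u_i^\varepsilon)\ge-c .
\]
Preimages of null sets under a submersion are null. Hence $b^\varepsilon\to b$ almost everywhere, and $\dv_xb\ge-c$ in distributions.

Let $X_k$ be the flow of the spatial mollification of $b$ at scale $1/k$. Its Jacobian is at least $e^{-cT}$, and its integral curves are $1/k$-trajectories. We may assume that $Z$ is open. By {\bf(ii)}, each point of $Z'$ belongs to $X_k(t,\cdot)^{-1}(Z)$ for all large $k$. Fatou's lemma completes the proof.
\end{proof}

\section{Global Existence and Uniqueness via a Covering Argument}\label{sec:unique}

Let $V_t:=(V^1_t,\dots,V_t^N)$, and let $\mu_t$ be the restriction of $|DV_t|$ to $\B_{R+1}$. The map $V_t$ has a selection that is jointly Borel in $(t,x)$. By Lemma~\ref{lem:AA}, $\mu:=\mathrm dt\otimes\mu_t$ is therefore a finite Borel measure. The Radon--Nikodym theorem gives a Borel $N$-tuple of matrices $\Pi=(\Pi_1,\dots,\Pi_N)$ such that
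\[
 |\Pi|=1,\qquad DV_t=\Pi(t,\cdot)\mu_t\quad\text{on }\B_{R+1}\text{ for a.e. }t.
\]
For a unit vector $e$, let $\cR_e$ be the linear space of tuples $(\alpha_ie\otimes e)_i$ with $\alpha_i\in\R$. Put $\cR:=\bigcup_e\cR_e$ and $\Sigma:=\{\Pi\in\cR\}$.

By Lemma~\ref{lem:alberti}, on the singular part of $\mu_t$ we have $\Pi_i=a_i\otimes e$ with one unit vector $e$ for all $i$. By Lemma~\ref{lem:AA}, $\inner{a_i}y\inner ey\ge0$ for all $y$, which forces $a_i$ to be parallel to $e$. Thus $\Sigma$ carries the singular parts, and
\begin{equation}\label{eq:split}
 \mu=\mathbf 1_\Sigma\,\mu+\varrho\ud t\ud x\qquad\text{with }0\le\varrho\in L^1 .
\end{equation}

Given $e$ and $\kappa\ge1$, put $M:=\Id+(\kappa-1)e\otimes e$ and $\inner yz_*:=\inner{My}{Mz}$. The associated norm and closed balls are $|\cdot|_*$ and $\B_r^*(x)$. Note that $|z|\le|z|_*\le\kappa|z|$. In this norm, the part of $DV_t$ that lies in $\cR_e$ causes very little contraction.

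\begin{lemma}[\bf anisotropic one-sided estimate]\label{lem:onesided}
There is $C_0$, independent of $e$ and $\kappa$, such that the following holds for a.e.\ $t$. Let $x\in\B_R$, $0<r\le1/8$, $|x-\xi|_*\le r$, and $\kappa^2\delta\le r$. Then, for all $p\in\cF_0(t,x)$ and $p'\in\cF_\delta(t,\xi)$,
\[
 \inner{p-p'}{x-\xi}_*\ge-C_0r^2\Bigl(\kappa^2+\frac1{\Ln(\B^*_{8r})}\int_{\B^*_{8r}(x)}\bigl(\kappa^{-1}+\kappa^{n+2}\dist(\Pi,\cR_e)\bigr)\ud\mu_t\Bigr).
\]
\end{lemma}
\begin{proof}
Write the expression in parentheses as $\Theta=\kappa^2+\kappa^{-1}\mathsf a+\kappa^{n+2}\mathsf b$, where
\[
 \mathsf a:=\frac{\mu_t(\B_{8r}^*(x))}{\Ln(\B^*_{8r})},\qquad
 \mathsf b:=\frac1{\Ln(\B^*_{8r})}\int_{\B^*_{8r}(x)}\dist(\Pi,\cR_e)\ud\mu_t .
\]
By convexity we may take $p=f(t,x,u)$ and $p'=f(t,x_0',u')$, with $u_i\in\cU_i(t,x)$, $u_i'\in\cU_i(t,x_i')$, and $x_0',\dots,x_N'\in\B_\delta(\xi)\subset\B^*_{2r}(x)$. Changing one argument of $f$ at a time gives
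\[
 p-p'=d_0+\sum_{i=1}^Nd_i,\qquad |d_0|\le Cr,
\]
where each $d_i$ with $i\ge1$ is as in Proposition~\ref{prop:structure}. The term $d_0$ contributes at most $C\kappa r^2$ in absolute value. Fix $i\ge1$, put $d:=d_i$ and $z:=x-x_i'$, and let $\Delta$ be the corresponding increment of $V_t^i$. A subscript $e$ denotes the component along $e$, and a superscript $\perp$ the orthogonal part.

\medskip\noindent{\bf Claim 1.} {\em We have $|d|\le Cr\Theta$ and $\omega:=|\Delta^\perp|+|z|\le Cr\kappa^{-2}\Theta$.}

\medskip
The map $\widetilde V(y):=M^{-1}V_t^i(M^{-1}y)$ is monotone. Orthogonal projection onto $\cR_e$ gives $\Pi_i=\alpha_ie\otimes e+\Pi_i'$ with $|\alpha_i|\le1$ and $|\Pi_i'|\le\dist(\Pi,\cR_e)$. Hence, for unit vectors $a\perp e$,
\[
 |M^{-1}\Pi_iM^{-1}|\le\kappa^{-2}+|\Pi_i'|,\qquad |a^\top M^{-1}\Pi_iM^{-1}|\le|\Pi_i'| .
\]
A linear change of variables preserves averages. So the averages of $|D\widetilde V|$ and $|D\inner{\widetilde V}a|$ over $\B_{8r}(Mx)$ are at most $\kappa^{-2}\mathsf a+\mathsf b$ and $\mathsf b$, respectively. Apply Lemma~\ref{lem:osc} to the increment $M^{-1}\Delta$, with radius $2r$ and $\theta=1/\kappa$. This gives
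\[
 |\Delta|\le\kappa|M^{-1}\Delta|\le Cr(\kappa^{-1}\mathsf a+\kappa\mathsf b),\qquad
 |\Delta^\perp|\le Cr(\kappa^{-3}\mathsf a+\kappa^n\mathsf b).
\]
The claim follows from \eqref{eq:structure} and $|z|\le2r$.

\medskip\noindent{\bf Claim 2.} {\em We have $d_ez_e\ge-2L\omega|z|$.}

\medskip
Monotonicity of $V_t^i$ and \eqref{eq:structure} imply
\[
 \Delta_ez_e\ge-\omega|z|,\qquad |d|\le L(|\Delta_e|+\omega),\qquad d_e\Delta_e\ge-L\omega(|\Delta_e|+\omega).
\]
If $|\Delta_e|\le\omega$, the second inequality gives $|d_e|\le2L\omega$. If $|\Delta_e|>\omega$ and $d_e\Delta_e<0$, the third gives the same bound. In the remaining case $d_e/\Delta_e\in[0,2L]$, and the first inequality applies.

\medskip
The two claims yield $\inner dz_*=\kappa^2d_ez_e+\inner{d^\perp}{z^\perp}\ge-Cr^2\Theta$. Replacing $z$ by $x-\xi$ changes the left side by at most $\kappa^2\delta|d|\le Cr^2\Theta$. Summing over $i$ completes the proof.
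\end{proof}

We call a trajectory $x$ \emph{$\Lambda$-backward stable} on an interval $I$ if
\begin{equation}\label{eq:back}
 |x(s)-\xi(s)|\le\Lambda\bigl(|x(t)-\xi(t)|+\delta\bigr)
\end{equation}
for all $s\le t$ in $I$, all $\delta\ge0$, and all $\delta$-trajectories $\xi$ on $[s,t]$. This property passes to the union of two adjacent intervals, with a new constant that depends only on the two old ones.

\begin{proposition}[\bf backward stability on short intervals]\label{prop:cover}
For every $\varepsilon>0$ there are $\Lambda\ge1$, a partition $0=t_0<\dots<t_k=T$, and sets $Z_0,\dots,Z_{k-1}$ with $\sum_j\Ln(Z_j)\le\varepsilon$, such that every trajectory $x$ on $I_j:=[t_j,t_{j+1}]$ with $x(t_j)\in\B_R\setminus Z_j$ is $\Lambda$-backward stable on $I_j$.
\end{proposition}
\begin{proof}
We use a uniform partition of step $\tau$ and the cubes $Q$ of a grid of side $\ell$ that meet $\B_R$. Let $\widehat Q$ be the concentric closed cube of side $19\ell$. Each point lies in at most $20^n$ of these enlarged cubes. Given $\kappa,\lambda\ge1$ and unit vectors $e_{jQ}$, let $\sigma_{jQ}$ be the restriction to $I_j\times\widehat Q$ of
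\[
 C_0\Bigl(\kappa^{-1}\mu+\kappa^{n+2}(\varrho-\lambda)_+\ud t\ud x+\kappa^{n+2}\dist(\Pi,\cR_{e_{jQ}})\mathbf 1_\Sigma\,\mu\Bigr).
\]

\noindent{\bf Claim 1.} {\em The parameters can be chosen so that}
\begin{equation}\label{eq:param}
 8\cdot25^n\sum_{j,Q}\norm{\sigma_{jQ}}\le\varepsilon,\qquad
 4\kappa\beta\tau<\ell\le\tfrac18,\qquad C_0(\kappa^2+\kappa^{n+2}\lambda)\tau\le\tfrac18 .
\end{equation}

By bounded overlap, the total contribution of the first term of $\sigma_{jQ}$ is small for large $\kappa$, whatever the grid. Fix $\kappa$, and then choose $\lambda$ so that the second contribution is small.

For the third, approximate $\Pi$ in $L^1(\mu)$ by a continuous map $\widetilde\Pi$ with compact support. Let $\widetilde\Pi_{jQ}$ be its value at some point of $I_j\times\widehat Q$. Choose $e_{jQ}$ to minimize $\dist(\widetilde\Pi_{jQ},\cR_e)$. On $\Sigma$ we have $\Pi\in\cR$, and hence
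\[
 \dist(\Pi,\cR_{e_{jQ}})\le2|\Pi-\widetilde\Pi_{jQ}|\le2|\Pi-\widetilde\Pi|+2|\widetilde\Pi-\widetilde\Pi_{jQ}| .
\]
So the third contribution is small if we first choose $\widetilde\Pi$ close to $\Pi$, then $\ell$ small, and then any $\tau\le\ell$. Taking $\tau$ small enough gives \eqref{eq:param}.

\medskip
Now fix $j$ and $Q$. Write $\sigma:=\sigma_{jQ}$, and use the norm $|\cdot|_*$ defined by $\kappa$ and $e_{jQ}$. For a trajectory $x$ on $I_j$ that starts in $Q\cap\B_R$, consider the tube
\[
 \mathcal T(x,r):=\{(t,y):t\in I_j,\ |y-x(t)|_*\le8r\}.
\]
It lies in $I_j\times\widehat Q$ when $r\le\ell$. Call $r>0$ \emph{critical} for $x$ if $r\le\ell$ and $\sigma(\mathcal T(x,r))>\frac18\Ln(\B_{8r}^*)$.

\medskip\noindent{\bf Claim 2.} {\em Suppose that $r>0$ is not critical for $x$. Let $\xi$ be a $\delta$-trajectory on $[s,t]\subset I_j$, with $\kappa^2\delta\le r$. If $|x(s)-\xi(s)|_*\ge r$, then $|x(t)-\xi(t)|_*>r/2$.}

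\medskip
If $r>\ell$, this holds because the distance changes by at most $2\kappa\beta\tau<r/2$. Let $r\le\ell$, and suppose that the conclusion fails. Let $s'$ be the last time in $[s,t]$ at which the distance equals $r$. On $[s',t]$ the distance is at most $r$, and half its square decreases by at least $3r^2/8$. By Lemma~\ref{lem:onesided}, \eqref{eq:split}, and $\dist(\Pi,\cR_e)\le1$, this decrease is at most
\[
 r^2\Bigl(C_0(\kappa^2+\kappa^{n+2}\lambda)\tau+\frac{\sigma(\mathcal T(x,r))}{\Ln(\B^*_{8r})}\Bigr)\le\frac{r^2}4 ,
\]
which is a contradiction.

\medskip\noindent{\bf Claim 3.} {\em Let $Z_{jQ}$ be the set of points of $Q\cap\B_R$ at which some trajectory with a critical radius starts. Then $\Ln(Z_{jQ})\le8\cdot25^n\norm\sigma$.}

\medskip
For each $p\in Z_{jQ}$ choose such a trajectory $x_p$, and a critical radius $r_p$ larger than half the supremum of its critical radii. By Vitali's lemma, there is a countable family of disjoint balls $\B^*_{40r_p}(p)$ whose fivefold enlargements cover $Z_{jQ}$.

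Let $p\ne q$ be two of their centers, with $r_p\ge r_q$. Then $|p-q|_*>40r_p$, and $40r_p$ is not critical for $x_p$. Claim 2 gives $|x_p-x_q|_*>20r_p$ on $I_j$. The tubes $\mathcal T(x_p,r_p)$ of the family are therefore disjoint, and
\[
 \Ln(Z_{jQ})\le25^n\sum_p\Ln(\B^*_{8r_p})\le8\cdot25^n\sum_p\sigma(\mathcal T(x_p,r_p))\le8\cdot25^n\norm\sigma .
\]

Finally, put $Z_j:=\bigcup_QZ_{jQ}$. The bound on the measures follows from \eqref{eq:param}. If $x(t_j)\in\B_R\setminus Z_j$, then $x$ has no critical radius. Put $r:=|x(s)-\xi(s)|_*$. Either $r\le\kappa^2\delta$, or Claim 2 gives $r<2\kappa|x(t)-\xi(t)|$. This proves \eqref{eq:back} with $\Lambda=2\kappa^2$.
\end{proof}

\begin{lemma}[\bf from backward to forward stability]\label{lem:forward}
Let $E\subset\B_R$ and $t_*\in[0,T]$. Suppose that all trajectories starting in $E$ are $\Lambda$-backward stable on $[0,t_*]$. Then almost every $p\in E$ has exactly one trajectory $x_p$ on $[0,t_*]$, and there is $\Lambda_p<\infty$ such that
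\begin{equation}\label{eq:forward}
 \max_{[0,t_*]}|\xi-x_p|\le\Lambda_p|\xi(0)-p|\qquad\text{for every trajectory }\xi .
\end{equation}
\end{lemma}
\begin{proof}
Let $Y$ be the set reached from $E$ at time $t_*$. By \eqref{eq:back}, each $y\in Y$ is the endpoint of only one trajectory, and the initial point $\Psi(y)$ of that trajectory is a $\Lambda$-Lipschitz function of $y$. Extend $\Psi$ to $\R^n$ with the same constant. Applying \eqref{eq:back} to trajectories that end in $Y$, we obtain, for every trajectory $\xi$,
\begin{equation}\label{eq:Psi}
 |\xi(0)-\Psi(\xi(t_*))|\le2\Lambda\dist(\xi(t_*),Y).
\end{equation}
Let $Y_1$ be the set of density points of $\overline Y$ at which $\Psi$ has an invertible derivative. By Rademacher's theorem and the area formula, $\Psi(\overline Y\setminus Y_1)$ is null.

Take $p\in E$ outside this null set, and let $y$ be reachable from $p$ at time $t_*$. Then $y\in Y_1$. By \eqref{eq:Psi},
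\[
 \xi(0)-p=D\Psi(y)(\xi(t_*)-y)+o(|\xi(t_*)-y|)
\]
uniformly over all trajectories. Hence there are $\rho,c_p>0$ such that $|\xi(t_*)-y|\le c_p|\xi(0)-p|$ whenever $|\xi(t_*)-y|\le\rho$. In particular, $y$ is isolated in the reachable set of $p$. That set is connected, so it equals $\{y\}$, and the trajectory from $p$ is unique.

By Proposition~\ref{prop:traj}{\bf(ii)}, $|\xi(t_*)-y|\le\rho$ holds whenever $\xi(0)$ is close enough to $p$. For such $\xi$, \eqref{eq:forward} follows from \eqref{eq:back}. For the others it follows from the bound $\beta$ on the speed.
\end{proof}

Let $\Gamma_\Lambda$ be the set of $p\in\B_R$ whose trajectory $x_p$ on $[0,T]$ is unique, is $\Lambda$-backward stable, and satisfies \eqref{eq:forward} with $t_*=T$ and $\Lambda_p=\Lambda$. We can now prove the first main result.

\begin{theorem}[\bf almost-everywhere existence and uniqueness]\label{thm:unique}
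Under Assumptions~\ref{ass:standing} and~\ref{ass:coupling}, Problem~\ref{prob} has exactly one solution pair $(x,u)$ for almost every $x_0\in\R^n$. Moreover, $x$ is the only trajectory of the relaxed inclusion that starts at $x_0$, and each $\cU_i(t,x(t))$ is a singleton for a.e.\ $t$.
\end{theorem}
\begin{proof}
{\bf Claim 1.} {\em The set $\Gamma:=\bigcup_{\Lambda\in\mathbb N}\Gamma_\Lambda$ has full measure in $\B_R$.}

\medskip
Fix $\varepsilon>0$ and apply Proposition~\ref{prop:cover}. Let $E_j$ be the set of $p\in\B_R$ such that every trajectory from $p$ satisfies $x(t_l)\notin Z_l$ for all $l<j$. Thus $E_0=\B_R$. The trajectories from $E_j$ are backward stable on $[0,t_j]$ with a common constant. By Lemma~\ref{lem:forward}, almost every $p\in E_j$ has only one trajectory on $[0,t_j]$. If $p\notin E_{j+1}$, this trajectory ends in $Z_j$. Proposition~\ref{prop:traj}{\bf(iii)} therefore gives
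\[
 \Ln(\B_R\setminus E_k)\le\sum_j\Ln(E_j\setminus E_{j+1})\le e^{cT}\sum_j\Ln(Z_j)\le e^{cT}\varepsilon .
\]
By Lemma~\ref{lem:forward} again, almost every point of $E_k$ lies in $\Gamma$. Since $c$ does not depend on $\varepsilon$, the claim follows.

\medskip\noindent{\bf Claim 2.} {\em For a.e.\ $p$, the sets $\cU_i(t,x_p(t))$ are singletons for a.e.\ $t$.}

\medskip
Let $\mathcal M$ be the set of $(t,x)$ at which some $\cU_i$ is multivalued. It is Borel by the Arsenin--Kunugui theorem. Its sections $\mathcal M_t$ are null, by Lemma~\ref{lem:AA} and because each $G_i(t,\cdot)$ is a submersion. By Proposition~\ref{prop:traj}{\bf(iii)}, the set $\{p\in\Gamma:x_p(t)\in\mathcal M_t\}$ is null for every $t$. The map $(t,p)\mapsto x_p(t)$ is continuous on $[0,T]\times\Gamma$, so Fubini's theorem proves the claim.

\medskip
For such $p$, put $u_i(t):=\hat u_i(t,G_i(t,x_p(t)))$. Then $\cF_0(t,x_p(t))=\{f(t,x_p(t),u(t))\}$ for a.e.\ $t$, so $(x_p,u)$ solves Problem~\ref{prob} with $x_0=p$. The state of any other solution is a trajectory and thus equals $x_p$. Its algebraic variable then equals $u$ by Claim 2.
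\end{proof}

\section{Well-Posedness and Stability Analysis}\label{sec:stable}

We now show that the Lipschitz estimate of \cite{ZCP} survives at almost every initial datum when $\gamma=0$. Since $u$ may jump, it is measured in $L^1$.

\begin{theorem}[\bf Lipschitz stability under arbitrary residuals]\label{thm:stable}
Let Assumptions~\ref{ass:standing} and~\ref{ass:coupling} hold. For almost every $x_0\in\R^n$ there is $\Lambda(x_0)<\infty$ such that, for all $\delta\in[0,1]$, every $\delta$-solution $(\xi,v)$ for $x_0$ satisfies
\[
 \norm{\xi-x}_{C([0,T];\R^n)}+\norm{v-u}_{L^1(0,T;\R^m)}\le\Lambda(x_0)\,\delta ,
\]
where $(x,u)$ is the solution of Problem~\ref{prob}.
\end{theorem}
\begin{proof}
It suffices to fix $\Lambda\in\mathbb N$ and treat almost every $p=x_0\in\Gamma_\Lambda$. The left side is bounded, and the case $\delta=0$ is Theorem~\ref{thm:unique}. So only small $\delta>0$ need be considered.

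\medskip\noindent{\bf Claim 1.} {\em Let $p\in\Gamma_\Lambda$ be a density point of $\overline{\Gamma_\Lambda}$. For small $\delta$, every $\delta$-trajectory $\xi$ from $p$ satisfies $\max|\xi-x_p|\le3\Lambda^3\delta$.}

\medskip
Choose a trajectory $\eta$ with $\eta(T)=\xi(T)$, and put $\rho:=|\eta(0)-p|$. By \eqref{eq:back}, $\rho\le\Lambda|\xi(T)-x_p(T)|$. This tends to zero with $\delta$, uniformly in $\xi$, by Proposition~\ref{prop:traj}{\bf(ii)} and the uniqueness of $x_p$. So for small $\delta$ there is $q\in\Gamma_\Lambda$ with
\[
 |q-\eta(0)|\le\theta\rho,\qquad\theta:=\frac1{2(1+\Lambda^2)} .
\]
Forward stability of $x_q$ against $\eta$ gives $|x_q(T)-\xi(T)|\le\Lambda\theta\rho$. Backward stability of $x_q$ against $\xi$ then gives $|q-p|\le\Lambda^2\theta\rho+\Lambda\delta$. Hence $\rho\le\rho/2+\Lambda\delta$. Consequently $|\xi(T)-x_p(T)|\le\Lambda\rho\le2\Lambda^2\delta$, and \eqref{eq:back} proves the claim.

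\medskip\noindent{\bf Claim 2.} {\em For almost every $p\in\Gamma_\Lambda$,}
\[
 \mathfrak m(p):=\sup_{0<r\le1}r^{-n}\int_0^T\mu_t(\B_r(x_p(t)))\ud t<\infty .
\]

Let $a>0$. For each $p$ with $\mathfrak m(p)>a$, choose a radius $r_p$ at which the expression exceeds $a$. Apply Vitali's lemma to the balls $\B_{\Lambda r_p}(p)$. If two of them are disjoint, \eqref{eq:back} gives $|x_p(t)-x_q(t)|>r_p+r_q$ for all $t$. The selected tubes are thus disjoint, and $\sum_p r_p^n\le\norm\mu/a$. Hence $\Ln(\{\mathfrak m>a\})\le C\Lambda^n\norm\mu/a$. Let $a\to\infty$.

\medskip
Take $p$ as in both claims, and let $(\xi,v)$ be a $\delta$-solution. Put $\bar\xi(t):=p+\int_0^tf(s,\xi,v)\ud s$, so that $|\bar\xi-\xi|\le\delta$. By \eqref{eq:open}, $v_i(t)\in\cU_i(t,\B_{L\delta}(\xi(t)))$. Therefore $\bar\xi$ is an $(L+1)\delta$-trajectory from $p$, and Claim 1 gives the estimate for the state.

It follows that $v_i(t)\in\cU_i(t,\B_r(x_p(t)))$ with $r=C\Lambda^3\delta$. By \eqref{eq:structure} and \eqref{eq:osc1},
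\[
 |v(t)-u(t)|\le Cr\bigl(1+r^{-n}\mu_t(\B_{2r}(x_p(t)))\bigr).
\]
Integrating in time gives $\norm{v-u}_{L^1}\le Cr(1+\mathfrak m(p))$.
\end{proof}

\begin{corollary}[\bf Hadamard well-posedness and differentiability]\label{cor:hadamard}
For almost every $x_0$, every solution $(x',u')$ with initial datum $x_0'\in\B_1(x_0)$ satisfies
\[
 \norm{x'-x}_C+\norm{u'-u}_{L^1}\le\Lambda(x_0)|x_0'-x_0| .
\]
Moreover, for every $t$ and almost every $x_0$ there is a matrix $D$ such that, uniformly over all trajectories $\xi$,
\begin{equation}\label{eq:diff}
 \xi(t)=x(t)+D(\xi(0)-x_0)+o(|\xi(0)-x_0|).
\end{equation}
\end{corollary}
\begin{proof}
The pair $(x',u')$ is a $|x_0'-x_0|$-solution for $x_0$, which gives the first assertion. The map $p\mapsto x_p(t)$ on $\Gamma_\Lambda$ has a $\Lambda$-Lipschitz extension $\phi$ to $\R^n$. By \eqref{eq:forward}, $|\xi(t)-\phi(\xi(0))|\le2\Lambda\dist(\xi(0),\Gamma_\Lambda)$. Hence \eqref{eq:diff} holds at each point of $\Gamma_\Lambda$ that is a density point of $\overline{\Gamma_\Lambda}$ and a differentiability point of $\phi$.
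\end{proof}

The datum $x_0'$ is not required to be regular, and it may have infinitely many solutions. Similarly, the approximations below need not be uniquely solvable.

\begin{corollary}[\bf sensitivity, regularization, and time stepping]\label{cor:numerics}
Let the laws be as in Proposition~\ref{prop:VI}. For almost every $x_0$, the following estimates hold in $C\times L^1$, with constants depending on $x_0$.
\begin{enumerate}[\bf(i)]
\item Replace $f$ and $F^i_{t,x}$ by arbitrary maps at uniform distance at most $\eta$ from them for $u\in U$. Every solution of the perturbed system from $x_0$ is within $O(\eta)$ of $(x,u)$ as $\eta\to0$. In particular, the regularization $F_{t,x}^i+\gamma\Id$ has error $O(\gamma)$.
\item Suppose that the sets $K_i$ are constant and that $f,\Phi_i,G_i$ are Lipschitz in $t$, uniformly on bounded sets. Consider any sequence with $x^0=x_0$ and
\[
 u_i^k\in\Sol(K_i,F^i_{kh,x^k}),\qquad x^{k+1}=x^k+hf(kh,x^k,u^k).
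\]
Its piecewise linear state interpolant $\xi$ and piecewise constant control interpolant are within $O(h)$ of $(x,u)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In {\bf(i)}, the perturbed solution is a $\max\{1,T\}\eta$-solution. In {\bf(ii)}, the iterates are bounded by the discrete Gronwall inequality, and the residual in the state equation is $O(h)$. For $t\in[kh,(k+1)h)$ we have $u_i^k\in S_i(t,w)$, where
\[
 w=G_i(kh,x^k)+\Phi_i(t,u_i^k)-\Phi_i(kh,u_i^k)=G_i(t,\xi(t))+O(h).
\]
The interpolants thus form an $O(h)$-solution, and Theorem~\ref{thm:stable} applies.
\end{proof}

\section{Sharpness of the Coupling Condition}\label{sec:sharp}

In this section $B\in\R^{n\times m}$ is injective, $C\in\R^{m\times n}$ is surjective, and $W:=CB$. Consider
\begin{equation}\label{eq:linear}
 \dot x=A(t)x+Bu,\qquad u\in\Sol\bigl(K(t),\Phi(t,\cdot)-Cx\bigr).
\end{equation}
The data $(A,K,\Phi)$ are \emph{admissible} if $A$ is bounded and Borel, $K$ and $\Phi$ are as in Proposition~\ref{prop:VI} for some $U$, and each $\Phi(t,\cdot)$ is monotone.

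\begin{theorem}[\bf classification of constant couplings]\label{thm:sharp}\leavevmode
\begin{enumerate}[\bf(i)]
\item System \eqref{eq:linear} has a unique solution for almost every $x_0$, for all admissible data, if and only if $W$ is symmetric and is either positive semidefinite or negative definite.
\item The same holds for all admissible data with $\Phi(t,\cdot)$ a gradient if and only if $W+W^\top$ is positive semidefinite or $W$ is symmetric negative definite.
\end{enumerate}
When the respective condition fails, there are data in the class for which every $x_0$ in a ball has two solutions with different states. In {\bf(ii)} one can take $\Phi=0$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:unique}, except when $W$ is symmetric negative definite. We recall the classical argument for that case \cite{Stewart08,BT20}. Put $\pi:=\Id-BW^{-1}C$ and $P:=\pi^\top\pi-C^\top W^{-1}C$. Then $P$ is symmetric positive definite and $PB=-C^\top$. By monotonicity, the difference $z$ of two solutions satisfies $\frac{\mathrm d}{\mathrm dt}\inner{Pz}z\le2\inner{PAz}z$, which gives uniqueness. The solution sets of the variational inequality are convex, so Lemma~\ref{lem:davy} gives existence after localization.

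For necessity, we first send a ball to the origin and then make the solution branch. The length of the time interval is irrelevant, by rescaling.

We begin with an algebraic observation. Suppose that $W\ne W^\top$ and that $W+W^\top$ is semidefinite, of either sign. Choose $E\in\R^{m\times2}$ with orthonormal columns such that $W_2:=E^\top WE$ is not symmetric. Let $J$ be the rotation of $\R^2$ by a right angle. Then $\det W_2>0$ and $\tr(W_2J)\ne0$. For small $\varepsilon>0$, we can therefore label the two matrices $\varepsilon\Id\pm J$ as $D_s$ and $D_u$ so that the eigenvalues of $W_2D_s$ have negative real parts and those of $W_2D_u$ have positive real parts.

\medskip\noindent{\bf Claim 1.} {\em If $W$ is not symmetric positive semidefinite, there are admissible data for which every point of a ball has a solution ending at the origin. If $W+W^\top$ is not positive semidefinite, one can take $\Phi=0$.}

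\medskip
We first construct a stage of unit length, with $A=0$, that sends each small $x$ to $\pi x$ for a singular matrix $\pi$.

Suppose that $\inner{We}e<0$ for some $e$. Take $\Phi=0$ and the segment $K=[-e,e]$. Use $u=\operatorname{sign}(\inner{Cx}e)\,e$ until $\inner{Cx}e$ vanishes, and $u=0$ afterwards. This gives $\pi x=x-Be\inner{Cx}e/\inner{We}e$.

Otherwise the observation applies. Write $v=E^\top u$ and $y=E^\top Cx$, and take
\[
 K=E\,\B_1,\qquad\Phi(u)=|v|^\alpha ED_s^{-1}v .
\]
The symmetric part of $D_s^{-1}$ is positive definite, so differentiation shows that $\Phi$ is monotone for small $\alpha>0$. For small $y$, the variational inequality is solved by $u=Ev$ with $v=|D_sy|^{-\alpha/(1+\alpha)}D_sy$. Then
\[
 \dot y=|D_sy|^{-\alpha/(1+\alpha)}W_2D_sy .
\]
This is an exponentially stable linear system in a time $s$ with $\mathrm dt=|D_sy|^{\alpha/(1+\alpha)}\mathrm ds$. So $y$ reaches zero before time $1$ if it starts near zero, and we continue with $u=0$. The state moves parallel to the range of $BE$, which gives $\pi=\Id-BEW_2^{-1}E^\top C$.

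A stage with $K=\{0\}$ and constant skew-symmetric $A$ realizes any rotation. Alternate the two kinds of stages, each time rotating the current image so that it meets $\ker\pi$ nontrivially. The rank drops at each application of $\pi$. After at most $n$ applications, a small ball is sent to the origin.

\medskip\noindent{\bf Claim 2.} {\em If $W$ is not symmetric negative definite, there are admissible data with $A=0$ and $\Phi=0$ for which two solutions start at the origin.}

\medskip
It suffices to find a continuous $u\not\equiv0$ on $[0,1]$ such that $x(t):=B\int_0^tu$ satisfies $\inner{Cx}u\ge0$. Indeed, both $(x,u)$ and $(0,0)$ then solve \eqref{eq:linear} with $K(t)=[-u(t),u(t)]$, and $x\not\equiv0$ because $B$ is injective.

If $\inner{We}e\ge0$ for some $e\ne0$, take $u\equiv e$. Otherwise $W+W^\top$ is negative definite and $W\neq W^\top$, so the observation applies. Fix $y_1\ne0$ and put
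\[
 y(t):=\exp\bigl(a(\log t)W_2D_u\bigr)y_1,\qquad u(t):=\frac atED_uy(t).
\]
For large $a$, both functions tend to zero as $t\downarrow0$. Then $E^\top Cx=y$ and $\inner{Cx}u=a\varepsilon|y|^2/t\ge0$.

\medskip
Concatenating the data from the two claims proves necessity in {\bf(i)} and {\bf(ii)}.
\end{proof}

Claim 2 also shows that ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:unique}, for any constant full-rank coupling covered by that theorem.

\section{Examples from Contact Mechanics and Optimal Control}\label{sec:examples}

We first consider the saturated contact law of \cite[Section 7]{ZCP} in a finite-dimensional system with inertia. Let $g_i(t,q)$ be smooth indentations with $\nabla_qg_i\ne0$, and let $\ell(t,q,\dot q)$ be a smooth load. Suppose that $\ell$ and $\nabla_qg_i$ grow at most linearly. The model is
\[
 \ddot q=\ell(t,q,\dot q)-\sum_{i=1}^Nu_i\nabla_qg_i(t,q),\qquad 0\in\gamma u_i-g_i(t,q)+N_{[0,\kappa_0]}(u_i).
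\]
For $\gamma=0$, each contact is rigid until its pressure reaches the capacity $\kappa_0$. With $x=(q,\dot q)$ we have $W_i=0$. So the rigid model is well posed at almost every initial position and velocity, even when the contacts are redundant. By Corollary~\ref{cor:numerics}, the compliant motions and pressures converge to the rigid ones at rate $O(\gamma)$. The same argument applies to vector-valued laws over arbitrary compact convex sets.

The next application has a skew-symmetric coupling. Let $J$ be the standard symplectic matrix on $\R^{2d}$, and let $\partial$ denote Clarke's subdifferential in $z$. A function is \emph{semiconvex} if it becomes convex after a multiple of $|z|^2$ is added.

\begin{corollary}[\bf Hamiltonian inclusions]\label{cor:ham}
Let $H:[0,T]\times\R^{2d}\to\R$ be Borel, and semiconvex in $z$ on each ball, uniformly in $t$. Suppose that $|\partial H(t,z)|\le c(1+|z|)$. Then
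\[
 \dot z\in J\partial H(t,z),\qquad z(0)=z_0,
\]
has exactly one solution for almost every $z_0$, and $\partial H(t,z(t))$ is a singleton for a.e.\ $t$. Every solution $z'$ with $|z'(0)-z_0|\le1$ satisfies $\norm{z'-z}_C\le\Lambda(z_0)|z'(0)-z_0|$. For each $t$, the flow is differentiable almost everywhere in the sense of \eqref{eq:diff}, and its derivative is symplectic.
\end{corollary}
\begin{proof}
Normalize $H(t,0)=0$. By Gronwall's inequality, we may multiply $H$ by a nonnegative smooth cutoff and assume that it has compact support. Put $\vartheta(z):=\lambda\sqrt{1+|z|^2}$. For large $\lambda$, the function $H(t,\cdot)+\vartheta$ is convex and Lipschitz, uniformly in $t$. Take
\[
 G(t,z)=z,\qquad S(t,\cdot)=\partial(H(t,\cdot)+\vartheta),\qquad f(t,z,u)=J(u-\nabla\vartheta(z)).
\]
Then $W=J$, so Assumption~\ref{ass:coupling}{\bf(b)} holds. Theorem~\ref{thm:unique} and Corollary~\ref{cor:hadamard} give all assertions except the last.

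Let $X_\varepsilon$ be the symplectic flow of the spatial mollification of $H$. For given $r>0$, Proposition~\ref{prop:traj}{\bf(ii)} provides $\varepsilon(r)$ such that each of its integral curves from $\B_r(z_0)$ is uniformly within $r^2$ of a trajectory. By \eqref{eq:diff}, the symplectic maps $y\mapsto(X_{\varepsilon(r)}(t,z_0+ry)-z(t))/r$ converge uniformly on $\B_1$ to $D$. By the Eliashberg--Gromov theorem \cite[Section 2.2]{HZ}, a uniform limit of symplectic embeddings has a symplectic derivative wherever it is differentiable.
\end{proof}

\begin{corollary}[\bf Pontryagin extremals]\label{cor:pmp}
Let $\mathcal A$ be a compact metric space. Let $g(t,q,a)\in\R^d$ and $\ell(t,q,a)\in\R$ be continuous together with their first two derivatives in $q$, and let the first derivatives be bounded. Put $h(t,q,p,a):=\inner p{g(t,q,a)}-\ell(t,q,a)$. For almost every $(q_0,p_0)$, exactly one curve $(q,p)$ starting at $(q_0,p_0)$ satisfies
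\[
 \dot q=\nabla_ph,\qquad\dot p=-\nabla_qh,\qquad a(t)\in\operatorname*{argmax}_{a\in\mathcal A}h(t,q(t),p(t),a)\qquad\text{a.e.}
\]
for some measurable control $a(\cdot)$.
\end{corollary}
\begin{proof}
The function $H:=\max_ah$ satisfies the hypotheses of Corollary~\ref{cor:ham}. For each maximizer $a$, the gradient $\nabla_{(q,p)}h$ belongs to $\partial H$. So every extremal solves the Hamiltonian inclusion, which gives uniqueness. Along the unique solution, $\partial H$ is a singleton for a.e.\ $t$. A measurable choice of maximizers therefore makes it an extremal.
\end{proof}

\section{Conclusion}\label{sec:concl}

Without strong pseudomonotonicity, the coupled system can lose uniqueness. Under Assumptions~\ref{ass:standing} and~\ref{ass:coupling} it does so only on a null set of initial data, and outside a null set it retains Lipschitz stability and first-order approximation. For constant couplings of full rank, Theorem~\ref{thm:sharp} shows that these systems and the symmetric index-one systems are the only ones for which almost-everywhere uniqueness is guaranteed. The proof gives no bound on the distribution of $\Lambda(x_0)$, because it uses the rank-one theorem qualitatively. Such a bound, the treatment of unbounded constraint sets with impacts, and an extension to infinite-dimensional state equations are not obtained here.

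\end{document}
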